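# Concurrent Disjoint Set Union with $O((\log\log p)^2)$ Overhead Using Private Coins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a linearizable wait-free algorithm for disjoint set union on an asynchronous shared-memory machine with compare-and-swap. For $m$ operations on $n$ elements by $p$ processes, with $2\le p\le n\le m$, its expected total work is $O\big(m\big(\alpha(n,\frac{m}{np})+(\log\log 4p)^2\big)\big)$, where $\alpha$ is an inverse of Ackermann's function. If $m/n$ is known in advance, the second term falls to $(\log\log(\frac{np}{m}+4))^2$, and to $\log\log(\frac{np}{m}+4)$ if also $m\ge np^{\varepsilon}$ for a fixed $\varepsilon>0$. The best previous bound has $\log(\frac{np}{m}+1)$ in this place. Our work bounds hold against any scheduler that sees the shared memory but not the private states of the processes. The algorithm uses a pre-initialized memory of polynomial size, and our step bound for a single operation is polynomial rather than logarithmic.

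## 1 Introduction

In the *disjoint set union problem*, $n$ elements start in singleton sets. Operation UNITE$(x,y)$ combines the sets containing $x$ and $y$, and SAMESET$(x,y)$ reports whether these sets are equal. Operation FIND$(x)$ returns the representative of the set containing $x$, a member that changes only when the set does. Large instances arise in graph connectivity and model checking, so one would like many asynchronous processes to share the data structure. A solution should be *linearizable* [HW90] and *wait-free* [Her91]. Its cost is its *total work*, the number of steps summed over all processes.

Anderson and Woll [AW91] began the study of this problem, with an overhead per operation linear in $p$. Jayanti and Tarjan [JT16] obtained expected work

$$O\left(m\left(\alpha\left(n,\tfrac{m}{np}\right)+\log\left(\tfrac{np}{m}+1\right)\right)\right),\tag{1}$$

assuming that the linearization order is independent of a random order of the elements. Later papers [JTB19, JT21] obtain (1) without this assumption, either by randomized linking by rank or deterministically with double compare-and-swap (DCAS). They prove (1) optimal for a class of *symmetric* algorithms, and Jayanti and Tarjan [JT21] suggest that it is tight for the problem. For general algorithms the known lower bound has $\log\log(np/m)$ in place of the logarithm [JTB19]. Jayanti [Jay22] lists the gap as open. We know of no upper bound better than (1).

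We show that coins hidden from the scheduler remove the logarithm. Given $m/n$, our algorithm does expected work

$$O\left(m\left(\alpha\left(n,\tfrac{m}{np}\right)+\left(\log\log\left(\tfrac{np}{m}+4\right)\right)^2\right)\right).$$

It supports all three operations, synchronizes with single-word compare-and-swap (CAS), and needs no independence assumption. The scheduler may adapt both the schedule and the operations to the history of the shared memory. For $m=n=p$, the work per operation falls from $O(\log n)$ to $O((\log\log n)^2)$. The improvement is in total work only: the earlier algorithms are simpler, use linear space, and take $O(\log n)$ steps per operation, at least with high probability.

The logarithm in (1) comes from processes that repeat one another's steps. Our processes instead submit a sparse random sample of their requests, and execute random pieces of a short parallel program that serves the sample. Serving the sample turns out to serve a constant fraction of all the requests, up to a loss that we charge to the sets being merged.

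We borrow several ideas. Running a parallel program by random task selection under a probabilistic clock comes from asynchronous PRAM simulation [KPRR92, AR94]. Our program combines the random shifts of Miller, Peng, and Xu [MPX13] with the ball doubling, leader sampling, and doubly exponential budgets of Andoni et al. [ASS+18]. The sampling argument combines the girth bound for greedy spanners [ADD+93] with reasoning like that of [KKT95]. A preliminary step applies deterministic coin tossing [CV86] to tentative, or latent, links, an approach to set union proposed by Anderson and Woll and by Jayanti and Tarjan [AW91, JT21].

Section 2 gives the model and reduces the problem to building *filters*. Section 3 presents two filters and proves them correct. Sections 4 and 5 analyze the second one. Section 6 proves the main theorem, and Section 7 lists open problems.

## 2 Set Union using Filters

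Processes have identifiers $1,\dots,p$ and access shared memory by read, write, and CAS. A word holds $O(1)$ integers of $O(\log m)$ bits. The usual word operations take constant time, as does drawing a uniform integer from a given range. Shared memory has $m^{O(1)}$ cells with fixed initial values. The scheduler decides which process steps next and which operation an idle process starts, up to $m$ operations in all. It knows all past memory contents and responses. It does not see private states, and so does not see coins, pending instructions, or the addresses of reads. An oblivious scheduler is a special case.

As in [JT21], we assume $2\le p\le n\le m$. We write $\lg$ for $\log_2$. Let $A_0(j)=j+1$, $A_i(0)=A_{i-1}(1)$, and $A_i(j)=A_{i-1}(A_i(j-1))$. Then $\alpha(n,d)=\min\{i>0: A_i(\lfloor d\rfloor)>n\}$.

A *filter* maintains a partition of the elements, which we call *nodes*, into *blocks*. Each block has a *leader* among its nodes and is *open* or *closed*. A node is an open singleton until it has been an argument of a call on the filter. Only two changes are allowed, each atomic:

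- An open block becomes closed, keeping its leader.
- The open block containing $x$ joins a different block containing $y$, taking the leader and status of the latter. A call UNITE$(x,y)$ or UNITE$(y,x)$ on the filter must already have begun.

A call may be *forwarded* to the next filter if its arguments are in closed blocks. They are then replaced by the leaders of these blocks. Alternatively the call may return, provided that the appropriate condition held at some moment during the call:

- For UNITE, or SAMESET returning true: the arguments are in one block.
- For SAMESET returning false: they are in different blocks, at least one of them open.
- For FIND returning $u$: the argument is in an open block with leader $u$.

**Lemma 2.1** (Linearizability). *A sequence of filters, the last of which never closes a block, is a linearizable implementation of set union.*

*Proof.* To define the representative of $x$, take the leader of its block in the first filter. If that block is closed, continue from this leader in the next filter, and so on until an open block is reached. Distinct open blocks reached in this way have distinct leaders. Let the sets be the classes of elements with equal representatives.

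A closing changes no representative, since the leader is still an open singleton in the next filter. A join unites the two sets containing the original arguments of an invoked UNITE. These sets were different, so that UNITE has neither returned nor accounted for an earlier join. Linearize it at the join. Linearize every other completed operation at the moment given by its return condition. ∎

Throughout, $\nu$ is the number of distinct nodes that are ever arguments of calls on the filter under discussion. It is a random variable.

The last filter is a compressed forest. We use the following result.

**Theorem 2.2** [JT21]. *Linking by rank via DCAS, with finds done by two-try splitting, does $O(M(\alpha(N,\frac{M}{NP})+\log(\frac{NP}{M}+1)))$ work in every execution of $M$ operations on $N$ elements by $P$ processes, where $2\le P\le N\le M$.*

We take FIND and SAMESET from that algorithm. The latter finds roots $u$ and $v$, returns true if $u=v$, returns false if $u$ is still a root, and otherwise repeats. We avoid DCAS by announcing the links one at a time in a shared cell $C$. To *complete* an announcement $(u,v,r)$, do CAS$(u.parent,u,v)$ and then CAS$(v.rank,r,r+1)$. A UNITE repeats the following steps:

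1. Read $C$ and complete the announcement in it, if any.
2. Find the roots $u,v$ of the arguments, and return if $u=v$.
3. Order $u,v$ so that $u.rank\le v.rank$. Try by CAS to replace the value read from $C$ with $(u,v,u.rank)$.

**Lemma 2.3.** *This is a wait-free filter that never closes a block. Its work is $O((m+p\nu)\,\alpha(n,\frac m{np}))$ in every execution.*

*Proof.* If step 3 succeeds, all earlier announcements were complete before step 2, so $u$ and $v$ are roots with the ranks read. Completing an announcement again has no effect. Thus the links are those of sequential linking by rank. Every iteration of a call but its last overlaps an announcement or a link. There are fewer than $\nu$ of each, so a call has $O(\nu)$ iterations, and there are $O(m+p\nu)$ finds in all.

Regard each find as a separate operation, and let one extra process do each link instantaneously. This is an execution of the algorithm of Theorem 2.2 with $N=\nu$ and $P=p+1$. Pad it to $M=\Theta(m+p\nu)$ operations so that $M/(NP)\ge\max\{1,m/(np)\}$. If $\nu<P$, repeat it on $\lceil P/\nu\rceil$ disjoint copies of the nodes. This preserves $M/N$ and uses at most $3n$ elements. Theorem 2.2 now gives the bound. ∎

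It remains to build cheap filters that let only $m/p$ distinct nodes through in expectation.

## 3 Wait-free Filters via Halving and Batching

### 3.1 The halving filter

Each node has a state cell, changed by CAS, that holds *free*, *latent*$(y,q)$, or *final*$(u)$. Free and latent nodes are open singletons. The nodes in state final$(u)$ form a closed block with leader $u$. A call with two equal arguments returns at once. Any other query is forwarded if its arguments are final. Otherwise SAMESET returns false and FIND$(x)$ returns $x$.

Process $q$ does UNITE$(x,y)$ by trying to change $x$ from free to latent$(y,q)$ and then *finishing* $x$. It does the same with $x$ and $y$ exchanged, and forwards the call.

If $x$ is ever latent$(y,q)$, put $next(x)=y$ and $c_0(x)=q$. For $s=0,1$, let $c_{s+1}(x)$ be $2b$ plus bit $b$ of $c_s(x)$, where $b$ is the lowest position in which $c_s(x)$ and $c_s(next(x))$ differ. If $c_s$ differs on consecutive nodes, so does $c_{s+1}$ [CV86]. The color $c_2$ takes $\chi=O(\log\log 4p)$ values.

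To finish $x$, read the states of $v_0=x,\ v_1=next(v_0),\dots,v_{2\chi+2}$, stopping at a final node. On meeting a free node $v_i$, try to make it final$(v_i)$ and read it again. If all these nodes are latent, read them all a second time. If they are still latent, choose $i$ with $c_2(v_{i-1})<c_2(v_i)>c_2(v_{i+1})$, and try to change $v_i$ from latent to final$(v_i)$. In every case some $v_i$ is now known to be final. Going backward from $v_{i-1}$ to $v_0$, try to change each node from latent to the final state of its successor.

**Lemma 3.1.** *This is a filter. Each call takes $O(\log\log 4p)$ steps, and at most $\nu/2$ nodes become leaders of closed blocks.*

*Proof.* If both passes see only latent nodes, these nodes were all latent at one moment. At most one latent node carries a given identifier at any time, so consecutive nodes have different colors. A sequence of $2\chi+1$ colors with consecutive terms distinct has an interior local maximum, so $i$ exists. Each join follows the request that made the node latent. The return conditions are immediate.

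Suppose $v_i$ becomes a leader. Then $i\ge1$, and either $v_i$ was never latent or $c_2(v_{i-1})<c_2(v_i)$. In both cases $v_{i-1}$ is never chosen as a local maximum, so it never becomes a leader. Distinct leaders have distinct predecessors. ∎

### 3.2 The batch filter: forest and calls

The batch filter has integer parameters $D$ and $k$. Put $L=\lceil\lg D\rceil$. Let $a\ge1$ be the absolute constant of Section 3.4. We require

$$D_0\le D\le p,\qquad L^3\le k,\qquad k^{a+4}\le D,\tag{2}$$

where $D_0$ is a sufficiently large constant. Terms $o(1)$ refer to $D\to\infty$. Put

$$\ell=20L,\qquad R=6\ell^2\le k,\qquad h=(k+1)R,\qquad K=\lceil p/D\rceil k^{a+2}.$$

A shared clock, described below, divides time into *epochs* $1,2,\dots$.

A *vertex* is a pair $v=(u,i)$ of a node $u$ and a *height* $ht(v)=i\in\{0,\dots,h\}$. We identify node $x$ with $(x,0)$. A vertex has a write-once parent, of greater height. The parent cell also carries a *stamp*, which never exceeds the number of the epoch in which the cell is written. A block consists of the nodes in one tree. If the root is $(u,i)$, the leader is $u$, and the block is closed exactly when $i=h$. Every vertex counts as its own ancestor.

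We keep the following further fields.

- The write-once cell $v.anc[j]$ is null or holds the lowest ancestor of $v$ of height at least $j$. By convention $v.anc[j]=v$ for $j\le ht(v)$, and $v.anc[ht(v)+1]$ is the parent cell.
- For a node $x$, the cell $x.top$ holds a vertex that is or once was the root of $x$. Initially it is $x$.
- For a node $x$, the counter $x.done$ is such that $x.anc[i]$ is non-null for all $i\le x.done$. Initially it is 0.
- The write-once cell $v.list$ may hold the address of an array of at most $k^5$ nodes. The list of $(x,0)$ is $\{x\}$.

**Algorithm 1:** Forest updates.

```
cur(x):        v ← x.top; return v.parent if it is non-null, else v
RAISE(x,i):    (u,i') ← x.top
               if i' < i then CAS((u,i').parent, null, (u,i))
LINK(x,y):     v ← cur(x); w ← cur(y)
               if ht(v) < ht(w) then CAS(v.parent, null, w)
SETLIST(x,b):  CAS(cur(x).list, null, b)
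FILL(v,i,j):   w ← v.anc[i]                      [ht(v) < i < j ≤ h]
               if w ≠ null and w.anc[j] ≠ null
                  then CAS(v.anc[j], null, w.anc[j])
INSTALL(x,i):  t ← x.top; v ← x.anc[i]
               if v ∉ {null,t} and v.parent = null then CAS(x.top, t, v)
REPAIR(x):     i ← x.done; z ← (x.anc[i]).anc[i+1]
               if z = null then INSTALL(x,i)
               else { CAS(x.anc[i+1], null, z); CAS(x.done, i, i+1) }
```

**Algorithm 2:** A call with arguments $x,y$. For FIND, take $y=x$ and $w=v$.

```
e0 ← the current epoch number
repeat p·D^15 times                              [each pass is a round]
    REPAIR(x); REPAIR(y)
    v ← x.top; w ← y.top
    if ht(v) > ht(w) then swap (x,v) with (y,w)
    if ht(v) = h then forward the call with the nodes of v and w
    recent ← (v.parent is null or has a stamp greater than e0)
    if the call is FIND then { if recent then return the node of v }
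    else
        z ← y.anc[ht(v)]
        if z = v then return true
        if the call is SAMESET and z ≠ null and recent then return false
    OFFER; HELP
ESCAPE
```

ESCAPE follows parents from each argument until it reaches height $h$. At a root $(u,i)$ with $i<h$, it tries by CAS to set the parent to $(u,h)$, with stamp 0. It then forwards the call.

### 3.3 Offers, tasks, and the clock

For $0\le j\le L$ there is a *table* $j$ with $2^jk$ slots. For $1\le j\le L$ there is a cell called *flag* $j$. An OFFER does at most one write, chosen among the following mutually exclusive alternatives:

- For each table, with probability $1/K$, a UNITE writes its *request* $(x,y)$ into a uniformly random slot. A query writes nothing in this case.
- For each flag $j$, with probability $2\ell/(2^jK)$, the call writes into the flag a new value, consisting of its process identifier and a private count of offers.

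These probabilities sum to less than 1. An offer does not mention the epoch, so a delayed offer is as useful as a prompt one.

An epoch consists of $S=O(\log L)$ *stages*. Its first few stages compute a *scale* $j\in\{0,\dots,L\}$, and themselves use scale 0. A stage of scale $j$ has at most $2^jk^a$ *tasks*, each of $O(1)$ steps. Every stage of every epoch has its own *work cells*, written only by CAS from null. There are three kinds of task:

- A *compute task* reads work cells of earlier stages of its epoch. As a function of these it may attempt to write one work cell of its stage.
- An *input task* may also read other shared cells and draw random numbers. It attempts to write a non-null value into a work cell reserved for it.
- An *update task* reads the arguments of a CAS from a work cell and performs that CAS.

To execute one of the first five updates of Algorithm 1, an input task does the reads and records the CAS, and an update task of the next stage performs it. The stamp is the epoch of the task. LINK takes its two arguments, in either order, directly from a copy of a table slot. Tasks learn node names only from the tables and the forest. Missing or malformed inputs are treated as "nothing to do."

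The clock is a word $(e,s,t)$ giving the epoch, the stage, and a tick count $0\le t<\ell$. HELP reads $e$ and $s$, and reads the scale $j$ if the stage needs it. If the scale cell is null, it first tries to set it to 0. It then draws $t$ uniformly from $\{0,\dots,N-1\}$, where

$$N=kK+2^jk^a.$$

If $t<\ell$, it attempts a *tick*: a CAS from $(e,s,t)$ to the next clock value. The $\ell$-th tick starts the next stage. If $t\ge\ell$, it executes task $t-\ell$ of stage $(e,s)$, if there is one.

The random part of an OFFER or HELP is padded to a fixed number of steps, with any write or CAS last. Its random numbers are then discarded. We say that it *occurs* at its last step. Nothing the scheduler sees before that step depends on these numbers, so:

(∗) *The random numbers of an OFFER or HELP may be regarded as drawn when it occurs, independently of the past.*

### 3.4 The program of an epoch

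Two nodes are *settled* if they are in the same block or both in closed blocks. Settled nodes stay settled. Epoch $e$ runs the following program.

1. **Scale.** Copy the flags. The scale $j$ is the largest index whose flag differs from its copy in epoch $e-2$, or 0 if there is none. For $e\le2$, compare with the initial values.

2. **Graph.** Copy tables $0,\dots,j$. Keep a request $(x,y)$ if $x.top$ and $y.top$ are distinct roots, not both closed. The kept requests are the edges of a multigraph $H$ on these roots. The *members* of an open vertex $v$ of $H$ are the nodes $z$ on its list with $z.top=v$.

3. **Coins.** Every vertex of $H$ of height at least $kR$ is an *anchor*. Every other vertex becomes one independently with probability $1/k$. Draw independent variables $G_v$, one per vertex, and $G_*$, with $\Pr[G\ge i]=2^{-i}$ for integers $i\ge0$. The program uses them truncated at $\ell-1$. The *shift* $\delta_v$ is $3\ell(\ell+G_*)$ for an anchor and $3\ell G_v$ otherwise. All shifts lie in $[0,R)$, and anchors have the largest.

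4. **Clusters.** Compute $\phi(v)=\max_z(\delta_z-\mathrm{dist}_H(v,z))$. A vertex with $\phi(v)=\delta_v$ is a *center*. Every other vertex selects an edge to a neighbor $w$ with $\phi(w)=\phi(v)+1$. The selected edges form trees, the *clusters*. Compute the center and depth of every vertex.

5. **Lists.** Ignore each cluster consisting of one non-anchor. For every other cluster, try to gather its members in one list, by the grouping method below. The *target* of the cluster is $g=h$ if its center is an anchor or the attempt fails. Otherwise $g$ is $R$ plus the greatest height in the cluster, which is less than $h$.

6. **Links.** RAISE each open vertex of these clusters to height $g$ minus its depth. Then LINK along each selected edge. If $g<h$, use SETLIST to give the raised center the new list. A vertex is addressed through an argument of a request incident to it.

7. **Shortcuts.** Repeat $\lceil\lg(R+1)\rceil+1$ times: apply FILL, with all pairs of heights, to the open vertices of $H$ and the raised vertices. Then do the same once for the members. Finally, do the following twice: apply INSTALL, with all heights, to the members.

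We now fit the program into stages, assuming for the moment that each stage finishes before the next begins.

*Grouping.* Suppose tasks hold pairs (key, item), and we want a list of the distinct items of each key. Items first get names below $D^2$: each task writes its index into a work cell addressed by its item, and the winning index is the name. For each $q\le k^5$, write each item into the cell (key, $q$, name mod $q$). An item that finds a different item in its cell marks (key, $q$) as failed. Any unfailed $q$ yields an exact list of length at most $k^5$.

This takes $O(1)$ stages, and it succeeds for every key with at most $k^2$ items. Indeed, the product of the differences of their names is at most $2^{Lk^4}$ in absolute value, whereas $\mathrm{lcm}(1,\dots,k^5)\ge2^{k^5}$ [Nai82]. Hence some $q$ divides none of the differences.

*Maxima.* To find a maximum per key over a range of size $k^{O(1)}$, mark the values present, cross out the smaller of each marked pair, and write the survivor. This takes $O(1)$ stages.

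*Computing $\phi$.* We try to list the balls $B(v,r)$ of $H$ for all $r\le R$. Radius 0 is trivial, and radius 1 takes one grouping. For $r\ge2$, group the union of the balls $B(u,\lfloor r/2\rfloor)$ over $u\in B(v,\lceil r/2\rceil)$, provided that all the balls involved are listed. After $O(\log R)$ stages every listed ball is exact. Every ball of at most $k^2$ vertices is listed, since it is built from subsets of itself. Let $\phi_1(u)$ be the maximum of $\delta_u$ and the values $\delta_z-1$ over neighbors $z$ of $u$. The program takes

$$\phi(v)=\max\{\phi_1(u)-r:\ B(v,r)\text{ is listed and contains }u\}.\tag{3}$$

Lemma 4.1 justifies this formula. Centers and depths take $O(\log R)$ stages of pointer jumping.

Each step handles $k^{O(1)}$ items per table slot. Thus there are $S=O(\log L)$ stages of at most $2^jk^a$ tasks, for an absolute constant $a$. By (2), an epoch has at most $D^2$ tasks, and $H$ has at most $D^2$ vertices.

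The clock may end a stage too early. Correctness does not depend on this.

**Lemma 3.2** (Correctness and wait-freedom). *In every execution the batch filter is a filter, and each call takes $O(pD^{15})$ steps.*

*Proof.* Call a vertex *used* if it is an ancestor of a node. Only used vertices get parents. By induction, the used vertices $(u,\cdot)$ form a path starting at $(u,0)$. A successful RAISE, or CAS of an escape, extends this path by an unused vertex. It preserves the block and its leader, and may close the block.

In a successful LINK, $v$ is the open root of $x$. The vertex $w$ is a higher ancestor of $y$, and so lies in another tree. Since $(x,y)$ comes from a table, this is a legal join. FILL, INSTALL, and REPAIR preserve the stated meanings of $anc$, $top$, and $done$, because parents never change. Each change of $x.top$ increases its height.

If $z=v$ in Algorithm 2, then $x$ and $y$ have a common ancestor. Let $\tau$ be the time at which the call read $e_0$. If *recent* is true, then $v$ had no parent at time $\tau$. Since $v$ was at some time the root of $x$, it was the root at some moment of the call. This justifies FIND.

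Also, $v$ is then an ancestor of the root that $x$ had at time $\tau$, and that root was open because $ht(v)<h$. If $y$ had the same root at time $\tau$, then $v$ would be an ancestor of $y$, and a non-null $z$ would equal $v$. This justifies the answer false.

A round takes $O(1)$ steps and an escape takes $O(h)$. ∎

## 4 Analysis of Epochs

Fix a batch filter, and let $W$ be the number of offers made in it. Its work is $O(m+W)$, since an escape follows more than $h$ offers. For the analysis, we extend the execution by letting an extra process run HELP alone until the current epoch and the next have ended. Let $I$ be the resulting number of epochs.

A HELP is *timely* if it occurs during the stage that it read from the clock. An epoch has a *mishap* if any of the following happens:

- **(M1)** Some task is not executed by any timely HELP.
- **(M2)** Some stage has more than $4\ell N$ timely HELPs.
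- **(M3)** Some $G_v$ or $G_*$ is at least $\ell$, or some ball of $H$ of radius at most $R$ has more than $k^2$ vertices and no anchor.
- **(M4)** For some $j\in\{1,\dots,L\}$, the epoch has at least $2^{j-1}K$ offers, and none of the first $2^{j-1}K$ writes flag $j$.

An *intrusion* is a successful CAS by an escape, or by an update task of an epoch that has ended. Epoch $e$ is *spoiled* if it contains an intrusion, or if one of the epochs $e-2,e-1,e$ has a mishap. If an epoch is already spoiled when step 3 begins, we define its graph $H$ to be empty. Otherwise we supply independent values for any coins of step 3 that are not drawn in time.

**Lemma 4.1.** *An update task succeeds at most once, and in the absence of (M1) only during its stage. In an unspoiled epoch, step 6 turns each cluster that is not ignored into one block with root of height $g$, and no other parents are written.*

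*Proof.* The CAS of an update task expects a value that its cell has already held, and these cells never return to old values. So every attempt after the first fails.

Suppose (M1) does not happen. By induction on stages, each work cell that any task would write is non-null by the end of its stage. Late executions therefore have no effect, and the program runs stage by stage.

Now let the epoch be unspoiled. The right side of (3) is at most the true $\phi(v)$. Let $z$ attain $\phi(v)$, at distance $r$ from $v$. Then $r<R$. If $r=0$, (3) is exact. Otherwise $B(v,r-1)$ contains no anchor, since an anchor there would beat $z$. As (M3) does not happen, this ball is listed. It contains a neighbor of $z$, so again (3) is exact.

The function $\phi$ changes by at most 1 along an edge. So a non-center can select the first edge of a shortest path to a maximizer. Depths are less than $R$, and anchors are centers. Since non-anchors have height below $kR$, each RAISE is to a greater height. After the RAISEs, heights increase along the selected edges, and $cur$ returns the current root of each argument of a kept request. There are no intrusions, so all the RAISEs and LINKs take effect. ∎

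**Lemma 4.2.** *Condition on the history up to step 3 of an epoch that is not yet spoiled. Suppose the roots of $x$ and $y$ are joined by a path of at most $\ell$ edges of $H$ once all closed roots are identified. With probability at least $1/2$, either the epoch becomes spoiled or $x$ and $y$ are settled at its end.*

*Proof.* We may assume that $x$ and $y$ are not yet settled. By (∗), the coins have their intended distribution. We use the untruncated variables, which differ from the truncated ones only on a mishap. Condition on the anchors, and identify all anchors and closed roots into one vertex $*$ with the anchors' shift. Call the resulting graph $H^*$.

For a vertex $v$, give each $z$ the score $\delta_z-\mathrm{dist}_{H^*}(v,z)$. Suppose the epoch is unspoiled. The center of the cluster of $v$ attains $\phi(v)$, because $\phi$ rises by 1 along each selected edge. Passing to $H^*$ does not change the maximum, because a vertex reached through $*$ scores less than $*$. Hence the image of this center has the top score for $v$.

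Let $v,w$ be the images of the roots of $x,y$. The scores for $v$ are independent, and each score $X$ satisfies $\Pr[X\ge t+3\ell]\ge\frac12\Pr[X\ge t]$ for all $t$. Conditioning on the other scores, we see that $z$ leads all others by at least $3\ell$ with at least half the probability that $z$ has a top score. Summing over $z$, some vertex leads by $3\ell$ with probability at least $1/2$.

The scores for $w$ differ from those for $v$ by at most $\ell$, so this vertex is the unique maximizer for both. If it is not $*$, the two roots are in one cluster. If it is $*$, both blocks end up closed. ∎

A node $x$ is *tidy* if $x.top$ is its root and $x.anc[i]$ is non-null for all $i\le ht(x.top)$. A tidy node stays tidy until its root changes. A node is *lost* if its root changes during some spoiled epoch, at any point of the execution.

**Lemma 4.3.** *Suppose the root of $x$ changes in no spoiled epoch up to and including $e$. Throughout these epochs, $x.anc[i]$ is non-null for all $i\le ht(x.top)$. At the end of each of them $x$ is tidy, and if its block is open, $x$ is on the list of its root.*

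*Proof.* We use induction on epochs. Only an epoch in which the root changes matters, and it is unspoiled. The old root is then an open vertex of $H$, with $x$ as a member. So $x$ is on the new list if the block stays open.

The path from the old root to the new one has at most $R$ edges. After $t+1$ repetitions of FILL, an entry of a vertex on this path is filled if the ancestor it should hold is within $2^t$ edges. This follows by induction, taking $i$ to be the height of the midpoint. The last FILL then completes the entries of $x$ through its old root. All this precedes the epoch's INSTALLs. REPAIR installs a vertex only when the entries up to its height are full.

Consider the two INSTALLs of the new root. If both CAS steps fail, $x.top$ changed twice after the first INSTALL began. The author of the second change read the value written by the first change, and only then checked that its own vertex was a root. That vertex is therefore the new root. ∎

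An epoch $e$ is *regular* if neither $e$ nor $e+1$ is spoiled and no lost node changes its root during $e$. An offer is *exceptional* if its epoch is not regular, or if a lost argument of its call is untidy at some moment of its round. Let $Z$ be the number of epochs with mishaps plus the number of escapes.

**Lemma 4.4.**

1. $\mathbf E I\le2+\mathbf EW/(\ell kK)$ *and* $\mathbf EZ=O(D^{-15})(1+\mathbf EW/p)$.
2. *There are $O(D^2Z)$ spoiled epochs, and $O(D^4Z)$ parents are written in them.*
3. *An epoch without a mishap has at most $2^LK$ offers.*
4. *The expected number of exceptional offers is $O(D^{-8})(p+\mathbf EW)$.*

*Proof.* (1) By (∗), a timely HELP ticks with probability $1/N\le1/(kK)$, and a late one never ticks. Each HELP of the original execution follows an offer, and an epoch needs at least $\ell$ ticks. This bounds $\mathbf EI$.

A given task is exactly as likely as a tick, so it is missed with probability $2^{-\ell}$. A Chernoff bound gives probability at most $e^{-\ell}$ for (M2) in a given stage. Event (M3) has probability at most $(D^2+1)2^{-\ell}+D^3e^{-k}$, and (M4) at most $Le^{-\ell}$. So each epoch, given its past, has a mishap with probability $O(D^{-17})$. Since $K\ge p/D$ and there are at most $W/(pD^{15})$ escapes, the bound on $\mathbf EZ$ follows.

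(2) By Lemma 4.1, only epochs with mishaps leave update tasks that can intrude, at most $D^2$ each. An escape intrudes at most twice. Apart from intrusions, at most $D^2$ parents are written in an epoch.

(3) Between two offers of one process in one stage there is a timely HELP. By (2) of Section 3.2, an epoch without (M2) therefore has at most

$$S\big(p+4\ell(kK+2^Lk^a)\big)\le2^LK\le pD$$

offers.

(4) Consider the first spoiled epoch in which the root of a lost node changes. By Lemma 4.3, the node is on the list of a vertex that gets a parent in that epoch. Lists have length at most $k^5\le D$, so there are $O(D^5Z)$ lost nodes. Each changes its root at most $h\le D$ times, so $O(D^6Z)$ epochs are not regular.

Once a stage exceeds $4\ell N$ timely HELPs, it has at most $\ell N$ more in expectation. So the expected total excess of offers over $pD$ per epoch is at most $pD\,\mathbf EZ$. The epochs that are not regular thus contain $O(pD^7\,\mathbf EZ)$ offers in expectation.

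Now consider a round that makes an offer, and in which an argument $x$ is untidy at some moment. If none of $x.done$, $x.top$, and the root of $x$ changes during the round, then REPAIR$(x)$ finds $z=$ null and ends with $x$ tidy. Hence the round contains a change of one of these three, or a moment at which $x$ becomes tidy. There are at most $4h$ such events for $x$, each inside at most $p$ rounds. Lost nodes therefore account for $O(pD^6Z)$ further offers. Apply part (1). ∎

## 5 Analysis of Offers

Call an epoch *active* if a parent is written during it. We give each call a *deadline*, regarding the start of the execution as the end of epoch 0.

- The deadline of a UNITE is the first epoch at whose end its arguments are settled, or $\infty$ if there is none.
- The deadline of a query is the last active epoch numbered at most $e_0$, or 0 if there is none.

A positive finite deadline is an active epoch.

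**Lemma 5.1.** *A call makes at most one unexceptional offer after its deadline has ended.*

*Proof.* Consider a round that starts after the deadline has ended, and throughout which the lost arguments are tidy. We show that it ends the call before reaching OFFER. By Lemma 4.3, $v$ and $w$ are ancestors of the roots that $x$ and $y$ had at the end of the deadline, and $z$ is not null.

For a UNITE, either those roots were both closed, so $ht(v)=h$, or they were equal, so $z=v$.

For a query it suffices to show that *recent* is true. If $x$ is lost, it is tidy throughout the round, so $v$ has no parent. Otherwise $v$ was the root of $x$ at the end of the deadline or later. No epoch after the deadline and up to $e_0$ is active, so any parent of $v$ was written in an epoch after $e_0$. This write changed the root of $x$, so that epoch is unspoiled, and the stamp is its number. ∎

An open block is *altered* in an epoch if it is closed or takes part in a join. Each closing or join reduces the number of open blocks and alters at most two new ones. Hence, summed over epochs, at most $2\nu$ of the blocks open at the start of an epoch are altered in it. Also, at most $\nu$ unspoiled epochs are active. Let $V_e$ be the number of open vertices of $H$ in epoch $e$.

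**Lemma 5.2.** $\mathbf E\sum_eV_e=O(\mathbf E\nu+D^4\,\mathbf EZ)$.

*Proof.* Every vertex of $H$ has an incident edge. Apply Lemma 4.2 to this edge. With probability at least $1/2$, either the block of an open vertex is altered or the epoch is spoiled. Since $V_e\le D^2$, Lemma 4.4(2) finishes the proof. ∎

An offer in epoch $e$ is *early* if it is unexceptional and the deadline of its call exceeds $e+1$. Only UNITEs make early offers. The next lemma passes from the sample to all the requests.

**Lemma 5.3.** *The expected number of early offers is at most $(\frac12+o(1))\mathbf EW+O(\ell K(\mathbf E\nu+1)+p)$.*

*Proof.* The *classes* at a given time are the open blocks and the union of the closed blocks. Classes only merge.

*Marking.* For each epoch $e$ and table $j$ separately, we classify the first $2^jK$ offers of the epoch. Such an offer is *eligible* if it is made by a UNITE each of whose arguments has been tidy at some time since the epoch began. By Lemma 4.3, the early ones are eligible.

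An eligible offer is *covered* if, just before it occurs, the classes of its arguments are joined by a path of at most $\ell$ marked requests that are still in their slots. Fix one such path as its *witness*. Otherwise the offer is *uncovered*. When an uncovered offer writes into table $j$, we *mark* its request, unless $2^j$ requests have been marked already. Let $\mu$ be the final number of marks.

A marked request *survives* if it is not overwritten by the end of epoch $e+1$. A witness is *broken* if one of its requests does not survive.

*Overwriting.* An offer hits a given slot of table $j$ with probability at most $1/(2^jkK)$. For a given pair $(e,j)$ there are at most $2^j$ marks and $2^jK$ witnesses. So in expectation an offer overwrites at most $1/(kK)$ marked requests and breaks at most $\ell/k$ witnesses. Each offer matters to at most $2(L+1)$ pairs. Summed over all pairs,

$$\mathbf E[\text{broken witnesses}]+\ell K\,\mathbf E[\text{overwritten marks}]\le\frac{4\ell(L+1)}{k}\,\mathbf EW=o(1)\,\mathbf EW.\tag{4}$$

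*Uncovered offers.* Until $2^j$ marks have been made, each uncovered offer is marked with probability $1/K$. Split these offers into runs ending at the marks. The expected excess of a run over length $\ell K$ is at most $Ke^{-\ell}$. An epoch has fewer than $2^{L+1}$ runs over all tables, so the total expected excess is at most $K\,\mathbf EI$. Apart from the excess, a pair $(e,j)$ has at most $\ell K(\mu+1)$ uncovered offers. This also holds when $\mu=2^j$, since only $2^jK$ offers are classified.

*The table that is served.* For each regular epoch $e$, now let $j\ge0$ be least such that the epoch has at most $2^jK$ offers. Lemma 4.4(3) gives $j\le L$. If $j\ge1$, flag $j$ was written during epoch $e$, as (M4) did not happen. Its copies in epochs $e-1$ and $e+1$ then differ. In either case epoch $e+1$ copies table $j$.

The arguments of a surviving request are tidy at the end of epoch $e$. This follows from Lemma 4.3 if they are not lost, and from eligibility and regularity if they are. Therefore each survivor is either settled at that time or an edge of $H$ in epoch $e+1$.

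View the survivors as edges on the classes at the start of epoch $e$. They form no cycle of length at most $\ell$, since the offer of its last edge would have been covered. They touch at most $2^{L+1}$ classes. A graph on this many vertices, with at least twice as many edges as vertices, has a subgraph of minimum degree 3. By breadth-first search it then has a cycle of length at most $2L+2\le\ell$. So the number of survivors is at most twice the number of classes touched.

A touched class is the closed class, an open block altered in epoch $e$, or an open vertex of $H$ in epoch $e+1$. Over all regular epochs, the selected tables thus have at most $2(I+2\nu+\sum_eV_e)$ survivors. By (4) and Lemma 5.2, the expected number of uncovered offers for these tables is

$$O(\ell K)\big(\mathbf EI+\mathbf E\nu+D^4\,\mathbf EZ\big)+o(1)\,\mathbf EW.$$

By Lemma 4.4(1) and $\ell K\le p$, this is $o(1)\,\mathbf EW+O(\ell K(\mathbf E\nu+1)+p)$.

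*Covered offers.* Those with broken witnesses are counted in (4). The arguments of any remaining early offer of epoch $e$ satisfy the hypothesis of Lemma 4.2 in epoch $e+1$. Yet that epoch is unspoiled and leaves them unsettled. The set of offers of epoch $e$ satisfying the hypothesis is determined before step 3 of epoch $e+1$. Each meets this fate with conditional probability at most $1/2$. They contribute at most $\frac12\mathbf EW$. ∎

**Theorem 5.4.** *Under (2) and the model of Section 2, a batch filter does expected work*

$$O\big(m\log L+k^{a+4}(p/D)\,\mathbf E\nu\big).$$

*The expected number of distinct nodes it forwards is $O(\mathbf E\nu/k+m/(pD^{10}))$.*

*Proof.* Lemmas 4.4, 5.1, and 5.3 count all offers except the unexceptional ones made in the deadline epoch of their call or the epoch before it. Among these, at most $2Sm$ are the first offer of their process in a stage. Each of the others follows its own timely HELP, in a regular epoch $e$ such that $e$ or $e+1$ is active. There are at most $2\nu$ such epochs. One of scale $j$ has at most $4\ell S(kK+2^jk^a)$ timely HELPs.

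An unspoiled epoch of scale $j\ge1$ can be charged to a write of flag $j$, and each write is charged at most twice. So the sum of $2^j$ over these epochs has expectation at most

$$2\sum_{j=1}^L2^j\cdot\frac{2\ell}{2^jK}\,\mathbf EW=\frac{4\ell L}{K}\,\mathbf EW.$$

Since $k^a/K\le L^{-6}$, the expected number of these timely HELPs is $O(\ell SkK\,\mathbf E\nu)+o(1)\,\mathbf EW$. Adding all the estimates gives

$$\mathbf EW\le(\tfrac12+o(1))\,\mathbf EW+O\big(Sm+k^2K(\mathbf E\nu+1)+p\big).$$

The variable $W$ is bounded, and $k^2K\le2k^{a+4}p/D\le2m$. The work bound follows.

Each forwarded node is the leader of a closed block, so it remains to count closings. Spoiled epochs contain $O(D^4Z)$. In an unspoiled epoch a closing has one of three causes.

- The center was chosen at random as an anchor. The expected number of these is at most $\mathbf E\sum_eV_e/k$.
- Grouping failed in a cluster with no anchor. More than $k^2$ argument nodes then pass from open blocks to a closed one. This happens at most $\nu/k^2$ times.
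- The center was an open root of height at least $kR$. Consider the sum of the heights of the open roots at the ends of epochs. Each of the at most $\nu$ clusters with target below $h$ raises it by at most $R$. A parent written in a spoiled epoch raises it by at most $h$. A closing of this kind lowers it by at least $kR$. So there are $O(\nu/k+D^4Z)$ of them.

By Lemma 5.2 the expected total is $O(\mathbf E\nu/k+D^4\,\mathbf EZ)$. The work bound gives $\mathbf EW=O(Dm+p\,\mathbf E\nu)$, and Lemma 4.4(1) completes the proof. ∎

## 6 Combining the Filters

**Theorem 6.1.** *Let $2\le p\le n$ and $1\le d\le p$. There is a linearizable wait-free algorithm for UNITE, SAMESET, and FIND, using read, write, and CAS, with the following property. For every $m\ge dn$, and every scheduler that cannot see private states, its expected work on $m$ operations in the model of Section 2 is*

$$O\left(m\left(\alpha\left(n,\frac m{np}\right)+\lg\lg\frac{4p}{d}\cdot\lg\left(2+\frac{\lg p}{\lg2d}\right)\right)\right).$$

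*Proof.* Let $D=\min\{p,\lceil p/d\rceil^2\}$ and $c=a+4$. If $D<D_0$, then $np=O(m)$, and the filter of Lemma 2.3 suffices by itself. Assume $D\ge D_0$. Note that $\log L=O(\lg\lg(4p/d))$.

Say that a position in the sequence of filters has *slack* $s$ if the expected number of distinct nodes reaching it is at most $mD/(ps)$. Since $n\le m/d$, the first position has slack $s_0=dD/p$. If $D=p$ then $s_0=d$. Otherwise $s_0\ge\sqrt D$.

If $s_0<L^{3c}$, begin with $\lceil3c\lg L\rceil$ halving filters. This can happen only when $D=p$ and $d<L^{3c}$. In that case $\lg(2+\lg p/\lg2d)=\Omega(\log L)$, so their work, $O(m\log^2L)$, is within the bound. In either case we now have slack $s_1=\max\{s_0,L^{3c}\}$.

While the slack $s$ is less than $D$, append a batch filter with parameters $D$ and $k=\lfloor s^{1/c}\rfloor$. These satisfy (2). By Theorem 5.4, the filter does expected work $O(m\log L)$. Since $sk\le D^2$, it forwards $O(mD/(psk))$ distinct nodes in expectation. For large $D_0$ the next position therefore has slack $s^{1+1/(2c)}$.

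The slack reaches $D$ after $O(\lg(2+\lg D/\lg s_1))$ batch filters. This is $O(1)$ if $D<p$, and $O(\lg(2+\lg p/\lg2d))$ if $D=p$. At most $m/p$ nodes get further in expectation. We end with the filter of Lemma 2.3, which does expected work $O(m\,\alpha(n,\frac m{np}))$.

The choice of filters depends only on $p$ and $d$. Linearizability and wait-freedom follow from Lemmas 2.1, 2.3, 3.1, and 3.2. ∎

**Corollary 6.1.1.** *In the model of Section 2, the expected work is $O(m(\alpha(n,\frac m{np})+f))$, where*

1. *$f=(\lg\lg4p)^2$, with no knowledge of $m$;*
2. *$f=(\lg\lg(\frac{np}m+4))^2$, if $m/n$ is known;*
3. *$f=\lg\lg(\frac{np}m+4)$, if $m/n$ is known and is at least $p^\varepsilon$ for a fixed $\varepsilon>0$.*

*Proof.* For the first claim take $d=1$. For the others take $d=\min\{p,m/n\}$. The factor $\lg(2+\lg p/\lg2d)$ is constant when $d\ge p^{\varepsilon}$, and in particular when $d\ge\sqrt p$. When $d<\sqrt p$, it is $O(\lg\lg4p)=O(\lg\lg(4p/d))$. ∎

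## 7 Remarks

Our algorithm is linearizable and wait-free under every scheduler and for every outcome of its coins. Privacy of the coins enters only the work bound, through (∗). We do not know whether (1) can be beaten deterministically, or against a scheduler that sees private states.

The third bound of Corollary 6.1.1 has the same doubly logarithmic term as the lower bound of [JTB19]. That lower bound uses a scheduler that inspects pending instructions, so we do not claim optimality in our model. The square in the other two bounds comes from using $O(\log\log D)$ filters, each with $O(\log\log D)$ stages per epoch. Perhaps the filters can be overlapped.

We have made no attempt to keep the constants small, and the algorithm does not reuse work cells. It remains open whether our work bound can be combined with linear space and $O(\log n)$ steps per operation.
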